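# On the Logarithmic Cost of Optimal Sensing With Variable-Length Full-Feedback Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much information a variable-length code must give up for its waveform to be optimal for detecting a binary target. We consider the real Gaussian channel with noiseless output feedback, mean length at most $\ell$, mean energy at most $\ell P$, and decoding error probability at most $1/\ell$. The detector knows the waveform and does not affect the transmission. If the detection error probability must be within a fixed factor (greater than one) of its minimum, the best code carries $\ell C-\lambda\ln\ell+o(\ln\ell)$ nats, where $C$ is the capacity and $\lambda$ is given in closed form. The coefficient $\lambda$ vanishes if and only if $C$ is at least one nat, that is, if and only if the signal-to-noise ratio is at least $e^2-1$, about $8.05$ dB. We also find the exact coefficient when the factor is relaxed to $\exp(\ell^\alpha)$, $0\le\alpha\le1/2$.

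## I. Introduction

An Integrated Sensing and Communications (ISAC) transmitter uses one waveform both to carry a message and to probe a target. For Gaussian noise and a binary target, Joudeh and Willems [1] showed that fixed-length codes attain the capacity and the best detection error exponent together. Detection depends only on the codeword energy, and a good code can give all its codewords the same energy. Such codes approach capacity slowly, however. At length $\ell$ and small error probability, they fall short of $\ell C$ by at least the order of $\sqrt\ell$ nats, even with feedback [2].

Variable-Length Feedback (VLF) codes reduce this shortfall to $O(\ln\ell)$ [3], [4], but their energy is random. Papoutsidakis and Alexandropoulos [5] studied the consequences for sensing and found a rate-exponent trade-off for several i.i.d. input ensembles. Their regions are inner bounds. Since a fixed-length code is also a VLF code, no trade-off is forced at first order. Their work thus suggests a finer question: *can a code keep the fast convergence of variable-length coding and still be optimal for sensing?* Such a code must spend almost the same energy on every transmission, however long it lasts.

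In this paper, we answer this question for encoders with full output feedback and error probability at most $1/\ell$. Optimal sensing costs $o(\ln\ell)$ nats when $C\ge1$ nat, and an explicit positive multiple of $\ln\ell$ when $C<1$ nat. We prove matching bounds along the entire trade-off between the two losses.

The closest results on logarithmic terms concern communication alone. Yavas [6] recently found this term for discrete channels with finite divergences between their output laws. For the Gaussian channel under a mean power constraint, the known converse has no such term [4], [7]. Mahmood and Wagner [8] constrain energy fluctuations, but at fixed length and on the scale $\sqrt\ell$. To our knowledge, neither the threshold at one nat nor the coefficient found here has appeared before.

Our converse starts from the fact that good codes have nearly capacity-achieving outputs [9]. Our construction borrows threshold decoding from [3] and a silent confirmation signal from the line of work in [10], [11]. It also retransmits a component that the receiver cannot see, as in Schalkwijk–Kailath coding and posterior matching [12], [13]. Here this idea is applied to block energies.

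*Notation:* Logarithms are natural, $\mathrm Q$ is the Gaussian tail function, $x^+=\max\{x,0\}$, and $\|V\|_p=(\mathbb E|V|^p)^{1/p}$. A quantity is *negligible* if it is $o((\ln\ell)^{-p})$ for every $p$.

## II. System Model and Analysis Objective

The decoder and the detector observe, respectively,
$$Y_i=X_i+Z_i,\qquad Y_i'=SX_i+Z_i'.$$
The state $S$ is uniform on $\{0,1\}$, $Z_i\sim\mathcal N(0,1)$, and $Z_i'\sim\mathcal N(0,\sigma^2)$, all independent. The power $P>0$ is thus the Signal-to-Noise Ratio (SNR) for communication, and $C=\frac12\ln(1+P)$. Let $\mathcal E_n=\sum_{i\le n}X_i^2$. For positive integers $\ell$ and $M$, an $(\ell,M)$ VLF code consists of:

1. Common randomness $U$ and encoders $X_n=f_n(U,W,Y^{n-1})$, where the message $W$ is uniform on $\{1,\dots,M\}$.
2. A stopping time $\tau$ of the filtration generated by $(U,Y^n)$, with $\mathbb E\tau\le\ell$ and $\mathbb E\mathcal E_\tau\le\ell P$.
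3. A decoder of $W$ from $(U,Y^\tau)$, with error probability $\omega_\ell$.
4. The optimal detector of $S$ from $X^\tau$ and $Y'_1,\dots,Y'_\tau$, with error probability $\epsilon_\ell$.

This is the setting of [5], with the code defined as in [3] and the energy counted up to the stopping time. The encoders in [5] use feedback only to stop. Our converse covers such encoders, whereas our construction needs the outputs themselves.

As the next section shows, the smallest possible detection error probability is $\epsilon_\ell^*=\mathrm Q(\sqrt{\ell P}/(2\sigma))$.

**Definition 1.** A pair $(\alpha,\lambda)$ with $0\le\alpha\le1/2$ is *achievable* if, for all large $\ell$, there is an $(\ell,M)$ VLF code with
$$\omega_\ell\le\frac1\ell,\qquad \ln M\ge\ell C-\lambda\ln\ell,\qquad \ln\frac{\epsilon_\ell}{\epsilon_\ell^*}\le\ell^\alpha.\tag{1}$$
The *backoff region* is the closure of the set of achievable pairs.

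## III. Detection Error Probability and Transmitted Energy

Given the waveform, the detector errs with probability $F(\mathcal E_\tau)$, where $F(x)=\mathrm Q(\sqrt x/(2\sigma))$ [5, Sec. III]. Since $F$ is decreasing and strictly convex, $\epsilon_\ell\ge\epsilon_\ell^*$, with equality exactly when $\mathcal E_\tau=\ell P$ almost surely. The Mills ratio bounds give
$$\frac1{8\sigma^2}\le-(\ln F)'(x)\le\frac1{8\sigma^2}+\frac1{2x}.$$
By the upper bound, for $0\le s\le\ell P/2$,
$$\mathcal E_\tau\ge\ell P-s\ \text{ a.s.}\quad\Longrightarrow\quad\ln(\epsilon_\ell/\epsilon_\ell^*)=O(s).\tag{2}$$
By the lower bound, (1) implies $\mathbb E\exp\big((\ell P-\mathcal E_\tau)^+/(8\sigma^2)\big)\le1+\exp(\ell^\alpha)$. Jensen's inequality and $\mathbb E\mathcal E_\tau\le\ell P$ then give
$$\mathbb E|\mathcal E_\tau-\ell P|=O(\ell^\alpha).\tag{3}$$

We next relate energy to information. Let $\varphi$ and $q$ be the densities of $\mathcal N(0,1)$ and $\mathcal N(0,1+P)$. Put $t(y)=(y^2/(1+P)-1)/\sqrt2$ and
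$$\imath_n=\sum_{i\le n}\ln\frac{\varphi(Y_i-X_i)}{q(Y_i)},\quad T_n=\sum_{i\le n}t(Y_i),\quad A_n=\sum_{i\le n}\frac{Z_i^2-1}{\sqrt2},\quad B_n=\sum_{i\le n}\frac{X_iZ_i}{\sqrt P}.$$
We write $\imath_n(w)$ for the first sum evaluated with the inputs $f_i(U,w,Y^{i-1})$. Expanding the squares yields
$$\imath_n=nC+\frac{T_n-A_n}{\sqrt2},\qquad \mathcal E_n=nP+\sqrt2\big[(1+P)T_n-A_n-\sqrt{2P}B_n\big].\tag{4}$$

Let $d=2C(1+P)-P>0$. The martingales $A$ and $B$ are bounded in $L^2$ up to any stopping time with finite mean length and energy. Eliminating $T$ from (4) gives, at such a time,
$$2(1+P)\,\mathbb E\imath_\tau=d\,\mathbb E\tau+\mathbb E\mathcal E_\tau.\tag{5}$$
Eliminating $n$ instead gives the *imbalance* between energy and information:
$$\Xi_n\triangleq\frac{\sqrt2}{d}(C\mathcal E_n-P\imath_n)=T_n-N_n,\qquad N_n\triangleq\frac{(2C-P)A_n+2C\sqrt{2P}B_n}{d}.\tag{6}$$
At power $P$, the variance of $N$ per channel use is
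$$r^2\triangleq\frac{(P-2C)^2+8PC^2}{d^2}=1+\frac{4P^2C(1-C)}{d^2}.\tag{7}$$
In particular, $r>1$ if and only if $C<1$.

## IV. The Backoff Region

Define
$$\kappa=\tfrac12\big((r-1)^+\big)^2,\qquad \lambda^*(\alpha)=\max_{2\alpha\le z\le1}\Big\{\kappa(1-z)-\big(\tfrac12-z\big)^+\Big\}.\tag{8}$$
Theorems 1 and 2 below show that the backoff region is exactly $\{(\alpha,\lambda):\lambda\ge\lambda^*(\alpha)\}$.

### A. Corner Points

At the communication-optimal corner, $\lambda^*(1/2)=0$. At the sensing-optimal corner $\alpha=0$, the largest code size $M^*$ satisfies
$$\boxed{\ \ln M^*=\ell C-\max\Big\{\frac\kappa2,\ \kappa-\frac12\Big\}\ln\ell+o(\ln\ell).\ }\tag{9}$$
Theorem 2 gives $\epsilon_\ell/\epsilon_\ell^*\to1$ at this corner, and $\lambda^*$ is continuous. Hence (9) holds under any fixed bound greater than one on that ratio.

Informally, a code that ends with the prescribed energy and information must end with $T\approx N$. A capacity-achieving output gives $T$ unit variance per channel use. If $r\le1$, these fluctuations are large enough to follow $N$. If $r>1$, the encoder must bias the output power, which costs $\kappa$ nats per unit decrease in the logarithm of the remaining time. Once fewer than $\sqrt\ell$ uses remain, the bias also tells the receiver when the transmission will end. This recovers up to one nat per unit.

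### B. Connecting the Corner Points: A Converse

**Theorem 1.** *Every achievable pair satisfies $\lambda\ge\lambda^*(\alpha)$.*

*Proof.* After time $\tau$, continue with independent $\mathcal N(0,P)$ inputs. Let $\mathcal F_n$ be generated by $U$, $W$, these padding symbols, and $Z^n$.

**Step 1: The divergence budget.** The law of $(U,Y^\infty)$ has density $\Lambda=M^{-1}\sum_we^{\imath_\tau(w)}$ with respect to $P_U\times q^\infty$. Let $D=\mathbb E\ln\Lambda\ge0$ be the corresponding divergence, and note that $\mathbb E(-\ln\Lambda)^+\le1$.

If $\pi$ is the final posterior probability of the true message, then $\imath_\tau=\ln M+\ln\Lambda+\ln\pi$. Fano's inequality gives $\mathbb E[-\ln\pi]\le\ln2+\omega_\ell\ln M$, and (5) gives $\mathbb E\imath_\tau\le\ell C$. Therefore
$$\ln M\le\ell C+O(1),\qquad D\le\lambda\ln\ell+O(1),\qquad \mathbb E|\imath_\tau-\ell C|=O(\ln\ell).\tag{10}$$
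In particular $\lambda\ge0$, so we may assume $r>1$ and $\alpha<1/2$.

**Step 2: A typical event.** Put $g=\ln^2\ell$. Let $\mathcal A$ be the event on which

- $|\imath_\tau-\ell C|\le g$ and $|\mathcal E_\tau-\ell P|\le g\ell^\alpha$;
- each of $T,A,B$ changes by at most $g\sqrt{n-m}$ between any two times $m<n\le2\ell$.

We claim that $\Pr[\mathcal A]\to1$. The first condition follows from (3), (10), and Markov's inequality. Bernstein's inequality shows that the condition on $A$ fails with probability at most $e^{-c_0g}$, for some $c_0>0$. The same holds for $T$ under $q^\infty$. By data processing, the actual failure probability for $T$ is at most $(D+\ln2)/(c_0g)=o(1)$. These two conditions force $|X_i|=O(\sqrt g)$. The sub-Gaussian martingale bound, with the inputs truncated at that level, then handles $B$.

On $\mathcal A$, (4) gives $\mathcal E_n-\mathcal E_m=(n-m)P+O(g\sqrt{n-m})$. Hence $\tau=\ell+O(g\sqrt\ell)$. Also, $\Xi_\tau=O(g\ell^\alpha)$ by (6).

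**Step 3: Announcing the end of transmission.** Fix $1=z_0>z_1>\dots>z_J>2\alpha$ with $z_{j+1}>z_j/2$, and put $k_j=\lceil\ell^{z_j}\rceil$. Let $n_0=0$ and $n_{j+1}=n_j+s_jk_{j+1}$. Here $s_j$ is the integer in $[k_j/(2k_{j+1}),\,5k_j/k_{j+1}]$ nearest to
$$\big\lfloor(\ell-\mathcal E_{n_j}/P)/k_{j+1}\big\rfloor-2.$$
Then $s_0$ is deterministic and $n_J\le2\ell$.

On $\mathcal A$, we have $0.9k_j\le\tau-n_j\le4k_j$ for every $j$. This holds for $j=0$. If it holds for $j$, then $\ell-\mathcal E_{n_j}/P=\tau-n_j+o(k_{j+1})$. The displayed integer therefore lies in the allowed interval, and the claim follows for $j+1$. Consequently,
$$\Xi_{n_j}=O(g\sqrt{k_j})\quad\text{on }\mathcal A.\tag{11}$$

Let $\mathcal H_n\subseteq\mathcal F_n$ be generated by $U$, $Y^n$, and the variables $s_j1\{n_j\le n\}$. Let $D_i$ be the divergence from $q$ of the conditional law of $Y_i$ given $\mathcal H_{i-1}$. Conditioning on all the $s_j$ can only increase $\mathbb ED_i$. By the chain rule, $\sum_i\mathbb ED_i$ is thus at most $D$ plus the entropy of $(s_1,\dots,s_{J-1})$:
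$$\sum_i\mathbb ED_i\le(\lambda+z_1-z_J)\ln\ell+O(1).\tag{12}$$

**Step 4: Divergence bounds the drift.** Put
$$\bar t=\min\{t,g\}-\mathbb E_q\min\{t,g\},\qquad \zeta_i=\bar t(Y_i)1\{D_i\le g^{-5}\},\qquad u_i=\mathbb E[\zeta_i\mid\mathcal H_{i-1}].$$
Uniformly in $i$,
$$\mathbb E[\zeta_i^2\mid\mathcal H_{i-1}]\le1+o(1),\qquad u_i^2\le(2+o(1))D_i.\tag{13}$$
Only the case $D_i\le g^{-5}$ needs checking. The first bound follows from Pinsker's inequality. For the second, take $\phi=\pm\sqrt{2D_i}$ in $\phi u_i\le D_i+\ln\mathbb E_qe^{\phi\bar t}$. The last term is $(1+o(1))\phi^2/2$, since $\phi g\to0$.

By (12), with probability tending to one, at most $g^6$ indices have $D_i>g^{-5}$. Add this condition to $\mathcal A$. The centering constant in $\bar t$ is $o(1/\ell)$. On $\mathcal A$, the sums of $\zeta_i$ and of $t(Y_i)$ over any subinterval of $[1,2\ell]$ therefore differ by $O(g^7)$.

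**Step 5: The output energy is hard to predict.** Fix $j<J$, and put $n=n_{j+1}$ and $K=\lfloor k_j/2\rfloor$. For $0\le k\le K$, the time $n-k$ is a stopping time of both filtrations, because $n$ is announced at $n_j\le n-K$. For $g^3k_{j+1}\le k\le K$, (6) and (11) give, on $\mathcal A$ and uniformly in $k$,
$$\frac1{\sqrt k}\sum_{i=n-k+1}^n\zeta_i=-\frac{\Xi_{n-k}}{\sqrt k}+G+o(1).$$
Here $G$ is $(N_n-N_{n-k})/\sqrt k$, with $X_i$ replaced by zero whenever $\mathcal E_i-\mathcal E_{n-k}>2kP$. This truncation is predictable and has no effect on $\mathcal A$. Thus $\mathbb E[G\mid\mathcal F_{n-k}]=0$ and $\mathbb EG^4=O(1)$. Bounded convergence gives $\mathbb EG^2=r^2+o(1)$.

Let $V$ be any $\mathcal F_{n-k}$-measurable variable, and let $\bar V$ be $V$ clipped to $[-a,a]$. We have $|V+G|\ge|\bar V+G|$ when $|G|\le a$, and $\mathbb E(\bar V+G)^2\ge\mathbb EG^2$. Hence
$$\mathbb E[(V+G)^2 1_{\mathcal A}]\ge\mathbb EG^2-4a^2\Pr[\mathcal A^c]-4\,\mathbb EG^4/a^2.$$
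Letting $a$ grow slowly, we obtain
$$\mathbb E\operatorname{Var}\Big(\sum_{i=n-k+1}^n\zeta_i\ \Big|\ \mathcal H_{n-k}\Big)\ge(r^2-o(1))k.$$
Put $\Sigma=\sum_{i=n-K+1}^nu_i$ and $v(k)=\mathbb E\operatorname{Var}(\Sigma\mid\mathcal H_{n-k})$. By (13), the sum of the last $k$ martingale differences $\zeta_i-u_i$ has variance at most $(1+o(1))k$. The triangle inequality in $L^2$ yields
$$v(k)\ge\big((r-1)^2-o(1)\big)k.\tag{14}$$

**Step 6: Summing over time scales.** The maps $\Pi_k=\mathbb E[\,\cdot\mid\mathcal H_{n-k+1}]-\mathbb E[\,\cdot\mid\mathcal H_{n-k}]$ are mutually orthogonal projections, and $\Pi_k$ annihilates all but the last $k$ terms of $\Sigma$. By Cauchy–Schwarz,
$$v(k)-v(k-1)=\|\Pi_k\Sigma\|_2^2\le k\sum_{i=0}^{K-1}\|\Pi_ku_{n-i}\|_2^2.$$
Divide by $k$, sum by parts, and apply (14):
$$\sum_{i=0}^{K-1}\mathbb Eu_{n-i}^2\ge\sum_{k=1}^K\frac{v(k)}{k(k+1)}\ge(2\kappa-o(1))(z_j-z_{j+1})\ln\ell.$$
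The windows for different $j$ are disjoint, so (12) and (13) give
$$\lambda\ge\kappa(1-z_J)-(z_1-z_J).$$
Given $z\in(2\alpha,1)$, take $z_J=z$. Use $J=1$ if $z>1/2$, and let $z_1\downarrow1/2$ otherwise. This proves $\lambda\ge\kappa(1-z)-(1/2-z)^+$, and the theorem follows by continuity. ∎

### C. Connecting the Corner Points: An Energy-Balancing Code

The encoder sends spherical blocks of geometrically decreasing lengths and chooses their energies to steer $\Xi$ toward zero. The symbols introduced in the preceding proof are now free for reuse.

*Constants.* Let $\mathbf e_1,\mathbf e_2$ be the first two coordinate vectors of $\mathbb R^3$, and put
$$\mathbf t=\frac{(P,\,1,\,\sqrt{2P})}{1+P},\qquad \mathbf n=\frac{(0,\ 2C-P,\ 2C\sqrt{2P})}{d}.$$
Then $|\mathbf t|=1$ and $|\mathbf n|=r$. Both $\{\mathbf t,\mathbf n,\mathbf e_1\}$ and $\{\mathbf t,\mathbf n,\mathbf e_2\}$ are bases. Fix $\mu>\max\{r,1\}$ with $\mu\,\mathbf n\cdot\mathbf t\ne r^2$, and define
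$$c=\frac{1+P}{P}(\mathbf n\cdot\mathbf t-\mu),\qquad \mathbf w=\frac{\mathbf n-\mu\mathbf t}{c},\qquad \rho=|\mathbf e_1-\mathbf w|^2,\qquad \mathbf f=\frac{\mathbf e_1-\mathbf w}{\sqrt\rho}.$$
Since $\mathbf n\cdot\mathbf t<r$, the number $c$ is negative and bounded away from zero. Linear independence gives $\rho>0$, and the choice of $c$ gives $\mathbf f\perp\mathbf t$. Taking norms in $c\sqrt\rho\,\mathbf f-\mu\mathbf t=c\mathbf e_1-\mathbf n$ shows that
$$\rho=1-(\mu^2-r^2)/c^2<1.$$

Complete $\mathbf t,\mathbf f$ to an orthonormal basis with a vector $\mathbf u$. Our restriction on $\mu$ says that $\mathbf n\cdot\mathbf f\ne0$. Hence $\{\mathbf n,\mathbf u,\mathbf w\}$ is a basis, and we may write $\mathbf e_2=a_1\mathbf n+a_2\mathbf u+a_3\mathbf w$. Finally, let
$$v=\frac{(1-\rho)(\mu-1)^2}{\rho},\qquad \kappa_\mu=\frac{v}{2\ln(1/\rho)}.$$
As $\mu\downarrow\max\{r,1\}$, we have $\kappa_\mu\to\kappa$. Indeed, $\rho\to1$ if $r\ge1$, while $\rho$ has a limit in $(0,1)$ if $r<1$.

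*Scales.* Fix $\delta\in(0,1)$ and put
$$\ell_0=\ell-\delta\ln\ell,\quad \gamma=C\ell_0,\quad m_j=\rho^j\ell_0,\quad \bar K_j=m_j-m_{j+1},\quad g_j=\ln^2m_j.$$
If $\alpha>0$, fix $z_*\in(0,2\alpha)$ and let $m_*=\ell^{z_*}$. If $\alpha=0$, let $z_*=0$ and $m_*=\sqrt{\ln\ell}$. Let $J$ be the largest index with $m_J\ge m_*$. The target for $\Xi$ is a small offset $b=\pm\sqrt{m_*}\ln m_*$, whose sign will be chosen at the end.

*Encoder.* Every message has its own independent copy of the random choices below, stored in $U$. Block $j$ occupies $(n_j,n_{j+1}]$, where $n_0=0$ and $n_{j+1}=n_j+K_j$. We write $\Delta$ for increments over a block. The input of block $j$ has a uniformly random direction and energy
$$\Delta\mathcal E_j=K_jP+\sqrt{2\bar K_j}\,\big[(1+P)\theta_j+P\xi_j\big].\tag{15}$$
After the block, the encoder uses the feedback to compute
$$\mathbf v_j=\Big(\xi_j,\ \frac{\Delta A_j}{\sqrt{\bar K_j}},\ \frac{\Delta B_j}{\sqrt{\bar K_j}}\Big),\qquad x_j=\mathbf t\cdot\mathbf v_j,\qquad y_j=\mathbf u\cdot\mathbf v_j.$$
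Initially, $K_0=\lceil\bar K_0\rceil$, $\theta_0=0$, and $\xi_0,\xi_1$ are independent standard normal variables. For $j\ge1$, set $\xi_{j+1}=\mathbf f\cdot\mathbf v_j$ and
$$\theta_j=(1-\rho)\Big(c\xi_j-\frac{\Xi_{n_j}-b}{\sqrt{\bar K_j}}\Big),\qquad H_j=A_{n_j}-a_1N_{n_j}+a_3\sqrt{\bar K_j}\,\xi_j,$$
$$R_j(n)=\ell_0-n-\frac{(1-a_1)T_n-H_j}{\sqrt2\,C},\qquad K_j=\lceil R_j(n_j)-m_{j+1}\rceil.\tag{16}$$
Here $\theta_j$ biases the output power, $\xi_j$ imitates the energy fluctuation of a Gaussian input, and $R_j$ estimates the remaining time.

Before block $j$, the encoder computes
$$\Gamma_j=|\xi_j|+|\theta_j|+|K_j-\bar K_j|/\sqrt{\bar K_j}.$$
If $j=J$ or $\Gamma_j>g_j$, it switches permanently to i.i.d. $\mathcal N(0,P)$ inputs. Let $j_*$ be the index of this switch and $n_*=n_{j_*}$. We call the resulting infinite transmission the *stream*.

Equations (4) and (15) give
$$\Delta T_j=\sqrt{\bar K_j}\,(\theta_j+x_j).\tag{17}$$
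For $j\ge1$, we also have $\sqrt{\bar K_j}\,\mathbf w\cdot\mathbf v_j=\sqrt{\bar K_j}\,\xi_j-\sqrt{\bar K_{j+1}}\,\xi_{j+1}$. Substituting $\mathbf n=\mu\mathbf t+c\mathbf w$ into $\Delta N_j=\sqrt{\bar K_j}\,\mathbf n\cdot\mathbf v_j$, and the expansion of $\mathbf e_2$ into $\Delta A_j$, yields
$$\theta_{j+1}=\sqrt\rho\,\theta_j+\sqrt{(1-\rho)v}\;x_j,\qquad H_{j+1}=H_j+a_2\sqrt{\bar K_j}\,y_j.\tag{18}$$

*Decoder and termination.* The decoder runs the encoder of every message $w$ on the received outputs. Put $h=\ln^6\ell$. Let $\nu_w$ and $\nu'_w$ be the first times, at or after the switch of that encoder, at which $\imath_n(w)\ge\gamma$ and $\imath_n(w)\ge\gamma+h$, respectively.

1. At time $\min_w\nu_w$, the stream pauses. The smallest minimizer is the tentative decision.
2. The encoder sends one symbol: $0$ if this decision is correct, and $\ln\ell$ otherwise. The decoder accepts if the output is below $\frac12\ln\ell$.
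3. After a rejection, the stream resumes until $\min_w\nu'_w$, and the decoder outputs the smallest minimizer.
4. With $\nu$ denoting the number of stream symbols used, the encoder sends a final pulse of energy $(\ell P-s-\mathcal E_\nu)^+$. The parameter $s$ is chosen below.

The running sums refer to the stream only. The code has length $\tau=\nu+2$, and its total energy is always at least $\ell P-s$.

**Theorem 2.** *Let $0\le\alpha\le1/2$ and $\lambda>\lambda^*(\alpha)$. Then $(\alpha,\lambda)$ is achievable. Moreover, the codes can be chosen so that $\omega_\ell$ decays faster than every power of $\ell$ and $\ln(\epsilon_\ell/\epsilon^*_\ell)=o(\ell^\alpha)$.*

*Proof.* All probabilities include the random choices in $U$. Implied constants may depend on $\mu$, but not on $\delta$.

**Step 1: The true message finishes in balance.** Given the past, the last two entries of $\mathbf v_j$ have uniformly bounded sub-exponential norms whenever block $j$ is sent. The recursions for $\xi_j$ and $\theta_j$ are contractions, since $\rho<1$ and $|\mathbf f\cdot\mathbf e_1|<1$. The latter holds because $\mathbf f\perp\mathbf t$ and $\mathbf t\cdot\mathbf e_1\neq0$. By (16)–(18), for $j\ge1$,
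$$|K_{j+1}-\bar K_{j+1}|=O\big(1+\sqrt{m_j}(|\theta_j|+|x_j|+|y_j|)\big).$$
Also, $\Gamma_1=O(1+|\mathbf v_0|+|\xi_1|)$. Thus the variables $\Gamma_j1\{j_*\ge j\}$ have uniformly bounded sub-exponential norms. For some $c_0>0$,
$$\Pr[j_*=j]\le2e^{-c_0g_j},\qquad j<J.\tag{19}$$
The sum of these probabilities is negligible.

From (4), (6), and (16), for $j\ge1$,
$$\gamma-\imath_{n_j}=CR_j(n_j)-\big(a_1\Xi_{n_j}+a_3\sqrt{\bar K_j}\,\xi_j\big)/\sqrt2.$$
Hence, for every $j\le j_*$,
$$\Xi_{n_j}-b=O\big((1+\Gamma_j)\sqrt{m_j}\big),\qquad \gamma-\imath_{n_j}=(C+o(1))m_j+O(\Gamma_j\sqrt{m_j}).\tag{20}$$
The bound (19) decays faster than every power of $m_j$. Summing over the values of $j_*$ therefore gives, for each fixed $p\ge2$,
$$\|\Xi_{n_*}-b\|_p=O(\sqrt{m_*}),\qquad \|\gamma-\imath_{n_*}\|_p=O(m_*),\qquad \|(\imath_{n_*}-\gamma)^+\|_p=o(1).$$

After $n_*$, the pair $(\imath,\Xi)$ is a random walk with drift $(C,0)$. We use the following facts about walks whose i.i.d. steps have all moments [14], [15]. With positive drift, the passage time over a level $x\ge0$ has $L^p$ norm $O(1+x)$, and the overshoot has $L^p$ norm $O(1)$ uniformly in $x$. With zero drift, the walk stopped at a time $\eta$ has $L^p$ norm $O(\|\eta\|_p^{1/2})$. These facts give
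$$\|\imath_{\nu_W}-\gamma\|_p=O(1),\qquad \|\Xi_{\nu_W}-b\|_p=O(\sqrt{m_*}).\tag{21}$$
By (19), (20), and Bernstein's inequality, we also have $j_*=J$ and $\nu_W\le n_J+2m_J$, except with negligible probability.

**Step 2: A crude bound on the output law.** A spherical input of length $K$ and energy $\eta$, with uniform direction $\Theta$, has output density
$$p_\eta(y)=\varphi^{\otimes K}(y)\,e^{-\eta/2}\,\mathbb E\cosh(\sqrt\eta\,\langle y,\Theta\rangle).$$
The last factor increases with $\eta$. Since $q^{\otimes K}$ is the mixture of these densities with $\eta\sim P\chi^2_K$,
$$q^{\otimes K}\ge e^{-1/2}\Pr\big[\eta\le P\chi_K^2\le\eta+1\big]\,p_\eta.$$
Block $j$ has $|\eta-KP|=O(g_j\sqrt K)$, so Stirling's formula gives $p_\eta\le e^{O(g_j^2)}q^{\otimes K}$. Multiplying over the $O(\ln m_j)$ remaining blocks shows that, given the past at $n_j$,
$$\text{the law of the later outputs is at most }\ e^{O(\ln^5m_j)}\,q^\infty.\tag{22}$$

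Under $q^\infty$, $e^{\imath_n(w)}$ is a martingale of mean one. By Ville's maximal inequality, it ever reaches $e^x$ with probability at most $e^{-x}$. The random choices of the wrong messages are independent of the stream. If $M\le e^\gamma$, (22) with $j=0$ therefore shows that some wrong message reaches $\gamma+h$ with probability at most $e^{-h/2}$.

Let $\mathcal B$ be the union of this event and the event that the confirmation symbol is misread. Decoding is correct outside $\mathcal B$, so
$$\omega_\ell\le\Pr[\mathcal B]=o(\ell^{-p})\quad\text{for every }p.\tag{23}$$
Likewise, Bernstein's inequality and (22) show that, except with negligible probability,
$$|T_n-T_m|\le h\sqrt{|n-m|}\quad\text{for all }m,n\le3\ell.\tag{24}$$

**Step 3: A sharper description of the output law.** Let $I$ be the largest $j\le J$ with $\ln m_j\ge(\ln\ell)^{1/10}$, and put $\Omega=(\theta_1,H_1,y_1,\dots,y_{I-1})$. Define an auxiliary law $\Pr^*$ as follows.

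The entries of $\Omega$ are independent. Both $\theta_1$ and $H_1/\sqrt\ell$ are uniform on $[-\delta\sqrt{\ln\ell},\delta\sqrt{\ln\ell}]$, and the $y_j$ are standard normal. Given $\Omega$ and the past, the outputs in block $j<I$ are i.i.d. with the Gaussian density
$$q(y)\,e^{\phi_jt(y)-\psi(\phi_j)},\qquad \phi_j=\theta_j/\sqrt{\bar K_j},\qquad \psi(\phi)=\ln\mathbb E_qe^{\phi t}.$$
The variables $x_j,\theta_j,H_j,K_j$ are computed from (17), (18), and the formulas for $R_j$ and $K_j$. The outputs have law $q^\infty$ from $n_I$ onward, or from the first $j$ with $|\theta_j|+|K_j-\bar K_j|/\sqrt{\bar K_j}>g_j$. The random choices of the wrong messages remain independent of all these variables.

We claim that every event $\mathcal D$ determined by $\Omega$, the outputs, and those choices satisfies
$$\Pr[\mathcal D,\ j_*\ge I]\le\ell^{o(1)}\,{\Pr}^*[\mathcal D]+\text{a negligible term}.\tag{25}$$

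Call $(x_0,\dots,x_{I-1},\Omega)$ the *record*. It determines the lengths and output norms of the first $I$ blocks. Under both laws, rotational symmetry makes their output directions independent and uniform given the record. Up to $n_I$, it thus suffices to compare records. Let $\mathbb G$ be the law under which $\Omega$ is as above and the $x_j$ are independent standard normal variables, independent of $\Omega$.

A standardized $\chi^2_K$ variable is within $O(K^{-1/2})$ of $\mathcal N(0,1)$ in total variation. Under $\Pr^*$, each block's output energy is a scaled $\chi^2$ variable. Hence $x_j$ is conditionally within $O(g_j^2/\sqrt{m_j})$ of $\mathcal N(0,1)$. These errors have a negligible sum over $j<I$. On records that pass the tests, $\Pr^*$ and $\mathbb G$ therefore differ negligibly.

In the actual system, given the past,
$$\Delta B_j=\sqrt{\Delta\mathcal E_j/P}\;G,\qquad \Delta A_j=(G^2+\chi^2_{K_j-1}-K_j)/\sqrt2,$$
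where $G\sim\mathcal N(0,1)$ is independent of the $\chi^2$ variable. Conditioning on $G$ shows that the last two entries of $\mathbf v_j$ are within $O(g_j/\sqrt{m_j})$ of a standard normal pair. At negligible cost, we may couple them with independent standard normal pairs for all $j<I$.

After this replacement, orthonormality of $\mathbf t,\mathbf u,\mathbf f$ shows inductively that $(x_1,y_1,\dots,x_j,y_j,\xi_{j+1})$ is standard normal and independent of $\mathbf v_0$. Now condition on $x_0$, $\xi_1$, and the noise pairs of blocks $j\ge1$. Since $\{\mathbf t,\mathbf n,\mathbf e_2\}$ is a basis, $(\theta_1,H_1/\sqrt{\bar K_0})$ is conditionally Gaussian with a fixed nonsingular covariance, and so has a bounded density. Unconditionally, $(\theta_1,H_1/\sqrt\ell)$ lies in the square used above except with negligible probability.

The actual law of the record is therefore at most $O(\ln\ell)\,\mathbb G$ plus a measure of negligible mass. Finally, the conditional law of the outputs after $n_I$ is at most $e^{O(\sqrt{\ln\ell})}q^\infty$. This follows from (22) if $I<J$ and is immediate if $I=J$. Applying this bound only to the dominated part proves (25).

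**Step 4: The tentative decision is rarely wrong.** Let $L_n$ be the likelihood ratio of $Y^n$ under $\Pr^*[\,\cdot\mid\Omega]$ with respect to $q^{\otimes n}$. Under $\Pr^*$, the $\delta$-th power of a one-symbol ratio has conditional mean
$$\exp\big(\psi((1+\delta)\phi_j)-(1+\delta)\psi(\phi_j)\big)=\exp\big((1+o(1))\,\delta(1+\delta)\phi_j^2/2\big).$$
By Ville's inequality, except with $\Pr^*$-probability $\ell^{-\delta^2}$,
$$\ln L_n\le\delta\ln\ell+\big(\tfrac12+\delta\big)\sum_{i\le j}\theta_i^2\qquad\text{for all }j<I\text{ and }n\le n_{j+1}.$$

Under $\mathbb G$, (18) expresses $(\theta_1,\dots,\theta_j)$ as a vector of norm $O(\delta\sqrt{\ln\ell})$ plus a linear image of the $x_i$. The linear map has bounded operator norm, and its image has mean squared norm at most $jv$. Gaussian concentration gives
$$\sum_{i\le j}\theta_i^2\le jv+O(\delta\ln\ell)\quad\text{for all }j<I,$$
except with polynomially small probability. By Step 3, both exceptional events have negligible actual probability.

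Note that $jv/2=\kappa_\mu\ln(\ell_0/m_j)$. For a sufficiently large constant $c_1$, let $\mathcal G_n$ be the event that some $j\in\{1,\dots,I\}$ satisfies
$$L_n\le\ell^{c_1\delta}(\ell/m_j)^{\kappa_\mu}\qquad\text{and}\qquad|R_j(n)|\le2m_j/\rho.\tag{26}$$
Except with negligible probability, $\mathcal G_n$ holds for every $n\le\nu_W$. To see this, use $j=1$ in block $0$, the current block index until $n_I$, and $j=I$ afterward. The first inequality in (26) was just proved. The second follows from (24), $R_j(n_j)=(1+o(1))m_j$, and $\nu_W\le n_J+2m_J\le n_I+2m_I$.

Now let $\mathbb E_0$ denote expectation when $\Omega$ has its auxiliary law and $Y^\infty\sim q^\infty$ is independent of it. Each $H_j$ is a function of $\Omega$ with density at most $1/\sqrt\ell$. Given the outputs, the second inequality in (26) confines $H_j$ to an interval of length $O(m_j)$. Consequently, for every $n$ and every output sequence,
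$$\mathbb E_0[L_n1_{\mathcal G_n}\mid Y^n]\le\sum_{j=1}^I\ell^{c_1\delta}\Big(\frac\ell{m_j}\Big)^{\kappa_\mu}O\Big(\min\Big\{1,\frac{m_j}{\sqrt\ell}\Big\}\Big)\le\ell^{\lambda_\mu+c_1\delta+o(1)},$$
where
$$\lambda_\mu=\max_{z_*\le z\le1}\big\{\kappa_\mu(1-z)-(\tfrac12-z)^+\big\}.$$
For a wrong message $w$, a change of measure and Ville's inequality now give
$$\sum_n{\Pr}^*[\nu_w=n,\ \mathcal G_n]=\sum_n\mathbb E_0\big[1\{\nu_w=n\}L_n1_{\mathcal G_n}\big]\le e^{-\gamma}\ell^{\lambda_\mu+c_1\delta+o(1)}.$$
Choose
$$M=\big\lceil e^\gamma\ell^{-\lambda_\mu-(c_1+1)\delta}\big\rceil.\tag{27}$$
By the union bound and (25), the probability that some wrong message has $\nu_w\le\nu_W$ is negligible. In particular, the confirmation symbol has mean energy $o(1)$.

**Step 5: Length, energy, and detection.** Outside $\mathcal B$, we have $\nu\in\{\nu_W,\nu'_W\}$, and $\nu\ne\nu_W$ only with negligible probability. Between $\nu_W$ and $\nu'_W$, the changes of $\imath$ and $\Xi$ have $L^p$ norms $O(h)$. On $\mathcal B$, both $|\imath_\nu|$ and $|\Xi_\nu|$ are bounded by a constant times $\sum_{i\le\nu'_W}(1+X_i^2+Z_i^2)$, whose $L^p$ norms are $O(\ell)$. By Hölder's inequality and (23), the bounds (21) thus remain true with $\nu$ in place of $\nu_W$.

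It follows that $\mathbb E\Xi_\nu$ has the sign of $b$. Choose this sign using the common randomness, with probabilities that make $\mathbb E\Xi_\nu=0$. Equations (5), (6), and (21) then give
$$\mathbb E\nu=\ell_0+O(1),\qquad \mathbb E\mathcal E_\nu=P\ell_0+O(1),\qquad \|\mathcal E_\nu-P\ell_0\|_p=O(\sqrt{m_*}\ln m_*).\tag{28}$$
Hence $\mathbb E\tau\le\ell$ for large $\ell$. It remains to choose $s$.

If $\alpha>0$, take $s=\ell^{\alpha'}$ with $z_*/2<\alpha'<\alpha$. By (28) with $p$ large, the final pulse has mean energy $o(1)$. The total mean energy is $P\ell_0+O(1)\le\ell P$.

If $\alpha=0$, then (28) with $p=2$ gives
$$\mathbb E(\mathcal E_\nu-\ell P+1)^+\le\frac{O(m_*\ln^2m_*)}{\delta P\ln\ell-1}=o(1).$$
Let $s$ be the left-hand side plus the mean energy of the confirmation symbol, so that $s=o(1)$. The stream and the final pulse together have energy $\ell P-s+(\mathcal E_\nu-\ell P+s)^+$. Since $s\le1$, the total mean energy is again at most $\ell P$.

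In both cases, (2) yields $\ln(\epsilon_\ell/\epsilon_\ell^*)=O(s)=o(\ell^\alpha)$. By (27),
$$\ln M\ge\ell C-\big(\lambda_\mu+(c_1+1+C)\delta\big)\ln\ell.$$
Choose $\mu$ close to $\max\{r,1\}$ and $z_*$ close to $2\alpha$, so that $\lambda_\mu<\lambda$. Taking $\delta$ small enough completes the proof. ∎

## V. Numerical Results

Table I evaluates (7) and (8). The coefficients do not depend on the sensing noise variance $\sigma^2$.

**Table I.** Coefficient of $\ln\ell$ at the sensing-optimal corner.

| SNR (dB) | $r$ | $\kappa$ | $\lambda^*(0)$ |
|---:|---:|---:|---:|
| $-5$ | 4.90 | 7.59 | 7.09 |
| $0$ | 2.66 | 1.38 | 0.88 |
| $3$ | 1.84 | 0.35 | 0.17 |
| $5$ | 1.44 | 0.095 | 0.048 |
| $10$ | 0.80 | 0 | 0 |

The boundary of the region takes three forms.

- For $P\ge e^2-1$, it is identically zero. This covers the range of $10$ to $25$ dB evaluated in [5].
- For $0<\kappa\le1$, it equals $\kappa/2$ on $0\le\alpha\le1/4$ and then falls linearly to zero. Relaxing the detection requirement by a factor as large as $\exp(\ell^{1/4})$ therefore gains nothing at order $\ln\ell$.
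- For $\kappa>1$, it decreases throughout, with a change of slope at $\alpha=1/4$. Numerically, this occurs below about $0.78$ dB.

These values are asymptotic coefficients and are not estimates for short codes.

## VI. Conclusion and Future Work

We determined, to order $\ln\ell$, the trade-off between message size and binary detection for Gaussian VLF codes with full feedback and decoding error probability at most $1/\ell$. When the capacity is at least one nat, a code can come within $o(\ln\ell)$ of $\ell C$ while its detection error probability is asymptotically equal to the minimum. Below one nat, this is impossible, and (8) gives the exact loss.

The size of the $o(\ln\ell)$ remainder is left open. So is the case of exactly constant energy, since our construction occasionally exceeds $\ell P$ to correct a tentative decision. It would also be interesting to find the counterpart of the criterion $r\le1$ for other channels with input costs.
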